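# What Activations Are Worth: A Tight Worst-Case $\kappa^{3/2}$ Sample Gap in Smooth Nonconvex Training of One Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

AXIOM replaces the moving average in momentum by an associative memory that reads a layer's input activations. We determine how many training examples this can save in the worst case. We study one linear layer followed by a smooth, possibly nonconvex loss. The activations are bounded and have a fixed second moment between $I/\kappa$ and $I$. Smoothness $L$, gradient noise $\sigma$ and stationarity $\epsilon$ are measured in the geometry of that second moment, and $\Delta$ is the initial loss gap. For sufficiently small $\epsilon$ we prove three bounds.

- The AXIOM recursion, with tuned constants and without Adam's second moment, needs $O(L\Delta\sigma^2/\epsilon^4)$ examples. This is optimal and independent of $\kappa$.
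- Every optimizer that sees only gradients and loss values needs $\Omega(\kappa^{3/2}L\Delta\sigma^2/\epsilon^4)$ examples in the worst case, even with randomization and unlimited memory.
- Ordinary momentum attains this lower bound, so the exponent $3/2$ is exact.

The hard problems have polynomially large input dimension and many activation vectors per example. On them, the same factor also separates the times needed to achieve a fixed decrease of the loss.

## 1 Introduction

Backpropagation forms the gradient of a linear layer from two factors, the input activation and the output error. Most optimizers receive only the product. The AXIOM paper (Anonymous, 2027), following Nested Learning (Behrouz et al., 2025), keeps the factors apart and trains the momentum matrix to predict the error from the activation.

That paper asks whether such an optimizer has strong guarantees and gains more as the activations become more heterogeneous. Its experiments suggest that it does. Its convergence bound has the same form as the bound for SGD, and its authors note that their theory does not predict the size of the gain. They also leave open what can be done when activations are inaccessible.

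These issues are linked, because gradients carry information about activations. Adam, Shampoo or some future method might recover from gradients whatever AXIOM obtains directly. We therefore ask: *how many more examples does the best possible gradient-only optimizer need than activation-conditioned momentum?*

We measure heterogeneity by the conditioning $\kappa$ of the activation second moment. Under the single-layer assumptions of Section 3.1, our contributions are as follows.

- We prove that AXIOM's first-moment recursion has optimal nonconvex sample complexity once $\epsilon$ is small, with $\kappa$ appearing only in lower-order terms (Theorem 1). The activation and the gradient may come from the same example.
- We prove that all randomized gradient-only optimizers pay an additional factor $\kappa^{3/2}$ on some high-dimensional problem (Theorem 2). No use of the gradient history can replace access to the activations in this model.
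- We prove that ordinary momentum pays no more than this factor when $\epsilon\le\sigma$ (Theorem 3).

## 2 Related Work

**Activation-Conditioned Optimization.** K-FAC (Martens & Grosse, 2015) and FOOF (Benzing, 2022) store and invert the activation second moment. Hong and Qu (2026) show that delta-rule momentum has the corresponding preconditioned gradient as its quasi-static fixed point. They prove tracking bounds, but no global nonconvex rate. Chen, Ding and Fang (2026) use the data covariance in a double-loop streaming method for convex generalized linear models.

**Implicit Preconditioning.** Computing a natural gradient with a fast inner regression is the idea of TANGO (Ollivier, 2017), which is related to iterate averaging (Polyak & Juditsky, 1992). Theorem 1 makes this mechanism quantitative for AXIOM. Its proof uses a corrected iterate, a standard device in momentum analysis.

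**Separations between Optimizers.** Du and Su (2026) separate activation preconditioning from a specified family that includes gradient descent, Muon and momentum. Tao et al. (2026) separate Muon from SGD. Our lower bound places no restriction on the update rule.

**Nonconvex Lower Bounds.** Arjevani et al. (2023) prove the Euclidean bound $\Omega(L\Delta\sigma^2/\epsilon^4)$. From that work and Carmon et al. (2020) we take chains of hidden coordinates, random rotations and Bernoulli masking. Chains built from blocks also appear in Zhou (2026), and Kornowski (2026) proves tight bounds under a global Lipschitz constraint. Our problem differs in that the norm is hidden and the noise must be small in that hidden norm.

**Momentum.** Cutkosky, Mehta and Orabona (2023) and Zhang and Cutkosky (2024) show that momentum variants find points where a local average of gradients is small. Their rates suggest the exponent in Theorem 3, which we prove directly for unmodified momentum.

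## 3 Activation-Conditioned and Gradient-Only Optimization

### 3.1 Motivation and Setting

We train $W\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ with expected loss $f(W)$. Step $t$ uses one example. It produces activations $X_t\in\mathbb R^{d_{\rm in}\times n_x}$ and output errors $U_t\in\mathbb R^{d_{\rm out}\times n_x}$ at the current weights $W_t$. The columns may be convolution patches, tokens or members of a mini-batch. Put

$$G_t=U_tX_t^\top,\qquad S_t=X_tX_t^\top .$$

Let $\mathbb E_t$ denote expectation given everything before this example is drawn.

**Assumption 1 (Activations).** $S_t\preceq I$ almost surely, and $\mathbb E_tS_t=\Sigma\succeq I/\kappa$ for a fixed matrix $\Sigma$.

With $\|\cdot\|$ the Frobenius norm, write $\|Y\|_\Sigma=\|Y\Sigma^{1/2}\|$ and $\|Y\|_*=\|Y\Sigma^{-1/2}\|$. Then

$$\|Y\|_\Sigma\le\|Y\|\le\|Y\|_*\le\sqrt\kappa\,\|Y\|.$$

**Assumption 2 (Smoothness).** $\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_\Sigma$ for all $W,W'$, and $f(0)-\inf f\le\Delta$.

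**Assumption 3 (Noise).** $\mathbb E_tG_t=\nabla f(W_t)$ and $\mathbb E_t\|G_t-\nabla f(W_t)\|_*^2\le\sigma^2$.

The smoothness condition holds whenever the rest of the network, including the loss, is $L$-smooth in the pre-activation $WX$.

The goal is an output $\widehat W$ with $\mathbb E\|\nabla f(\widehat W)\|_*^2\le\epsilon^2$. This criterion has an associative-memory meaning. The matrix that minimizes $\mathbb E\|MX-U\|^2$ is $M^\star=\nabla f(W)\Sigma^{-1}$, and $\mathbb E\|M^\star X\|^2=\|\nabla f(W)\|_*^2$. The criterion thus measures the part of the output error that is linearly predictable from the activations. Like $L$ and $\sigma$, it is unchanged by an invertible linear change of features.

A **gradient-only optimizer** chooses each $W_t$ as a measurable function of a random seed and of $(G_s,f(W_s))_{s<t}$. Its output counts as a final query. It may know all scalar parameters and the spectrum of $\Sigma$. This class includes Adam, full-matrix AdaGrad, Shampoo, SOAP and Muon.

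### 3.2 Closed-Form Update

AXIOM chooses $M_{t+1}$ to minimize

$$\|MX_t-U_t\|^2+\alpha\|M\|^2+\tfrac1{2\eta}\|M-M_t\|^2 .$$

With $\tau=2/(2\alpha+1/\eta)$ and $\rho=1-\alpha\tau$, this gives

$$M_{t+1}=\rho M_t+\tau\,(G_t-\rho M_tS_t)(I+\tau S_t)^{-1},\qquad W_{t+1}=W_t-\lambda M_{t+1}. \tag{1}$$

We start from $M_0=W_0=0$. For $n_x=1$, this is the rank-one update of the AXIOM paper. As in that paper's convergence analysis, Adam's second moment is omitted.

The *explicit form* of (1) drops the factor $(I+\tau S_t)^{-1}$. It stores one weight-sized buffer and needs only the extra product $(M_tX_t)X_t^\top$.

### 3.3 Convergence and Lower Bounds

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1 (AXIOM; proof in Appendix A).** *There are universal $c_0,c_1>0$ with the following property. Under Assumptions 1–3, run (1) or its explicit form with*

$$0\le\alpha\le\frac1\kappa,\qquad \tau=c_1\min\Big\{1,\frac\epsilon\sigma,\frac{\kappa\epsilon^2}{\sigma^2}\Big\},\qquad \lambda=\frac{c_0\tau}{\kappa L}.$$

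*Put $N_\epsilon=\sigma^2/\epsilon^2+\kappa\sigma/\epsilon+\kappa$.*

*(a) If $T\ge CN_\epsilon L\Delta/\epsilon^2$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*^2\le\epsilon^2$.*

*(b) If $\|\nabla f(0)\|_*\ge\epsilon$, then $\mathbb Ef(W_T)\le f(0)-c\epsilon^2/L$ at $T=\lceil1/(L\lambda)\rceil\le CN_\epsilon$.*

**Theorem 2 (All Gradient-Only Optimizers; proof in Appendices C–E).** *Let $\kappa\ge C$, $\epsilon\le\sigma$ and $\epsilon^2\le cL\Delta/\sqrt\kappa$. There is a dimension $d$, polynomial in $\kappa$, $\sigma/\epsilon$ and $L\Delta/\epsilon^2$, with the following property.*

*For every gradient-only optimizer there is a problem that satisfies Assumptions 1–3, with $d_{\rm out}=1$, $d_{\rm in}=n_x=d$ and $\|\nabla f(0)\|_*\ge2\epsilon$, on which both statements below hold with probability at least $3/4$.*

*(a) For all $t<c\,\kappa^{3/2}L\Delta\sigma^2/\epsilon^4$, we have $\|\nabla f(W_t)\|_*\ge2\epsilon$.*

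*(b) For all $t<c\,\kappa^{3/2}\sigma^2/\epsilon^2$,*

$$f(W_t)\ge f(0)-\frac{C\epsilon^2}{L}\Big(\frac1{\sqrt\kappa}+\frac{t\,\epsilon^2}{\kappa^{3/2}\sigma^2}\Big).$$

**Theorem 3 (Ordinary Momentum; proof in Appendix B).** *Under Assumptions 1–3, start from $M_0=W_0=0$ and run*

$$M_{t+1}=(1-\theta)M_t+\theta G_t,\qquad W_{t+1}=W_t-\lambda M_{t+1},$$

*with $\theta=\min\{\kappa^{-1/2},\epsilon^2/(20\kappa\sigma^2)\}$ and $\lambda=\sqrt\kappa\,\theta/L$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*^2\le\epsilon^2$ whenever*

$$T\ge C\,\frac{L\Delta}{\epsilon^2}\Big(\kappa^{3/2}\frac{\sigma^2}{\epsilon^2}+\kappa\Big).$$

## 4 A Hard Problem for Gradient-Only Optimizers

### 4.1 Framework Overview

Take $L$ and $\epsilon$ of order one, and let $B\asymp\sqrt\kappa$. The weights split as $(z,h)$. Near $h=0$ the loss is approximately

$$H\big(z-(1-1/B)h\big)-(1-1/B)\,H(z-h).$$

At $h=0$, the derivatives in $h$ cancel and the gradient is that of $H(z)/B$. A gradient-only optimizer therefore sees a landscape flattened by the factor $B$. The activations show that moving $z$ and $h$ together changes the pre-activation very little, so long steps in that direction are safe.

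### 4.2 Architecture

The function $H$ is a chain of components that we call *locks*. A lock has a *dial* $\zeta$ and a *key* $k$, and opens when $k$ is close to a unit vector $v(\zeta)$. Noise enters the dial, where it is cheap in the norm $\|\cdot\|_*$. Any combination of observed gradients that moves the key also moves the dial, which changes the target. Opening one lock then takes about $\kappa\sigma^2$ examples (Appendix C).

Each lock lowers the visible loss by about $1/B$, so the loss budget allows about $\sqrt\kappa\,\Delta$ locks. A standard chain of this length has gradients too large for Assumption 2. We divide the chain into segments and transfer the progress of each segment to a scalar *latch* (Appendix D). The total cost is $\kappa^{3/2}\Delta\sigma^2$.

## 5 Results and Discussion

Arjevani et al. (2023) show that, for $\epsilon^2\le cL\Delta$, every randomized method needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla f\|\le\epsilon$. Taking $X_t=I$ applies this bound to methods that see activations. It also covers the bounded values of $\kappa$ excluded from Theorem 2.

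Returning a uniformly random iterate in Theorems 1 and 3 now gives Table 1.

**Table 1.** Worst-case sample complexity over all dimensions under Assumptions 1–3, for $\epsilon\le\sigma/\kappa$ and $\epsilon^2\le cL\Delta/\sqrt\kappa$.

| Information available | Optimal number of examples | Attained by |
|---|---|---|
| Gradients and loss values | $\Theta(\kappa^{3/2}L\Delta\sigma^2/\epsilon^4)$ | Ordinary momentum |
| Gradients and activations | $\Theta(L\Delta\sigma^2/\epsilon^4)$ | AXIOM |

Both optimal methods keep a single buffer. The gap comes from the information they use, and it grows with the anisotropy of the activations.

The gap also appears in the loss itself. On the problem of Theorem 2, with $\epsilon\le\sigma/\kappa$, AXIOM lowers the expected loss by $c\epsilon^2/L$ in $O(\sigma^2/\epsilon^2)$ steps. For large $\kappa$, the gradient-only optimizer needs $\Omega(\kappa^{3/2}\sigma^2/\epsilon^2)$ steps to achieve half of that decrease, with probability at least $3/4$.

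## 6 Limitations

The results concern one layer with a fixed activation second moment. They do not cover joint training of earlier layers, Adam's second moment or hypergradient tuning. The step sizes use the problem parameters.

The hard loss couples the activation columns, and its noise depends on the weights. We do not prove the lower bound for $n_x=1$, for losses that are sums over columns, or when the loss of every individual example must be smooth. A worst-case separation also does not explain the gains on any particular dataset.

## 7 Summary and Conclusions

In the single-layer model of Section 3.1, at small $\epsilon$ and in high dimension, access to activations is worth a factor $\Theta(\kappa^{3/2})$ in worst-case sample complexity. AXIOM's associative memory obtains the whole of this factor. The corresponding question for activations that evolve with the earlier layers remains open.

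## A Convergence Analysis of AXIOM

Write $g_t=\nabla f(W_t)$, $\bar M_t=\rho M_t$ and $[Y_t]=\frac1T\sum_{t<T}\mathbb EY_t$. Put

$$a=[\|g_t\|_*^2],\qquad \nu=(\tau/\kappa+\tau^2)\sigma^2 .$$

We take $c_1\le c_0\le1/8$, so $\tau\le c_0$ and $\nu\le2c_1\epsilon^2$. In the estimates below, $C$ does not depend on $c_0$ or $c_1$.

### A.1 Moments of the Memory

The update is $M_{t+1}=\bar M_t+\tau V_t$, where

$$V_t=(G_t-\bar M_tS_t)(I+\tau S_t)^{-1}=G_t-\bar M_tS_t-\tau V_tS_t. \tag{2}$$

Hence $\mathbb E_tV_t=g_t-\bar M_t\Sigma-b_t$, with bias $b_t=\tau\,\mathbb E_t(V_tS_t)$. For the explicit form, delete the last term of (2) and set $b_t=0$. All the estimates remain valid.

Let $y=[\|\bar M_t\|_\Sigma^2]$ and $e=[\|V_t\|^2]$. Since $S_t^2\preceq S_t$, every fixed matrix $Y$ satisfies $\mathbb E_t\|YS_t\|^2\le\|Y\|_\Sigma^2$. In particular,

$$\langle b_t,Y\rangle\le\tau(\mathbb E_t\|V_t\|^2)^{1/2}\|Y\|_\Sigma .$$

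Together with $\|V_t\|\le\|G_t-\bar M_tS_t\|$, this gives

$$[\|b_t\|_*^2]\le\tau^2e,\qquad e\le2(\sigma^2+a+y).$$

Expand $\|M_{t+1}\|^2$ and telescope, using $\|\bar M_t\|\le\|M_t\|$ and $M_0=0$:

$$0\le2[\langle\bar M_t,g_t-b_t\rangle]-2y+\tau e\le-y+2a+2\tau e .$$

Since $\tau\le1/8$, we obtain $y\le5a+8\tau\sigma^2$ and $e\le12a+4\sigma^2$.

Define $\widetilde G_t=V_t+\bar M_t\Sigma$, so that $\mathbb E_t\widetilde G_t=g_t-b_t$. By (2),

$$[\|V_t\|_*^2]\le3(\sigma^2+a)+3\kappa y+3\kappa\tau^2e.$$

Also $\|\bar M_t\Sigma\|_*=\|\bar M_t\|_\Sigma$. Therefore

$$[\|b_t\|_*^2]\le C(\tau^2a+\nu),\qquad \frac\tau\kappa\big[\|V_t\|_*^2+\|\widetilde G_t\|_*^2\big]\le C(\tau a+\nu). \tag{3}$$

Next expand in the norm $\|\cdot\|_*$:

$$\mathbb E_t\|M_{t+1}\|_*^2=\|\bar M_t\|_*^2+2\tau\langle\bar M_t\Sigma^{-1},g_t-b_t\rangle-2\tau\|\bar M_t\|^2+\tau^2\mathbb E_t\|V_t\|_*^2 .$$

We have $\|\bar M_t\|^2\ge\|\bar M_t\|_*^2/\kappa$. Young's inequality and telescoping give

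$$\frac{\mathbb E\|M_T\|_*^2}{\tau T}+\frac{[\|\bar M_t\|_*^2]}{\kappa}\le\kappa[\|g_t-b_t\|_*^2]+\tau[\|V_t\|_*^2]\le C\kappa(a+\nu). \tag{4}$$

### A.2 The Corrected Iterate

Let $\Sigma_\alpha=\alpha I+\rho\Sigma$, which satisfies $\Sigma/2\preceq\Sigma_\alpha\preceq2\Sigma$. Define

$$Z_t=W_t-\frac\lambda\tau\bar M_t(I-\tau\Sigma)\Sigma_\alpha^{-1}.$$

Since $\bar M_{t+1}-\bar M_t=\tau(\rho V_t-\alpha\bar M_t)$ and $\rho+\alpha\tau=1$,

$$Z_{t+1}-Z_t=-\lambda\big\{(\bar M_t+\tau V_t)\Sigma_\alpha+(\rho V_t-\alpha\bar M_t)(I-\tau\Sigma)\big\}\Sigma_\alpha^{-1}=-\lambda\widetilde G_t\Sigma_\alpha^{-1}. \tag{5}$$

Thus $Z_t$ follows preconditioned SGD with bias $b_t$. Moreover, $L\|W_t-Z_t\|_\Sigma\le(2c_0/\kappa)\|\bar M_t\|_*$. By (4),

$$[L^2\|W_t-Z_t\|_\Sigma^2]\le Cc_0^2(a+\nu). \tag{6}$$

### A.3 Proof of Theorem 1

Put $d_t=\nabla f(Z_t)-g_t$, so $\|d_t\|_*\le L\|W_t-Z_t\|_\Sigma$. Young's inequality gives

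$$\langle g_t+d_t,(g_t-b_t)\Sigma_\alpha^{-1}\rangle\ge\tfrac14\|g_t\|_*^2-3\|d_t\|_*^2-3\|b_t\|_*^2 .$$

Apply smoothness to (5), and then use (3) and (6). For small $c_0$,

$$\frac{\mathbb Ef(Z_T)-f(0)}{\lambda T}\le-\frac a4+3\big[\|d_t\|_*^2+\|b_t\|_*^2\big]+2L\lambda[\|\widetilde G_t\|_*^2]\le-\frac a8+C\nu. \tag{7}$$

Hence $a\le8\Delta/(\lambda T)+C\nu$. Choosing $c_1$ small proves (a), because $1/(L\lambda)\le N_\epsilon/(c_0c_1)$.

For (b), we have $1\le L\lambda T\le2$. Split the sum of (5) into conditional means and a martingale. By (3), for every $t\le T$,

$$L^2\mathbb E\|Z_t\|_\Sigma^2\le8(L\lambda T)^2[\|g_s-b_s\|_*^2]+8L^2\lambda^2T[\|\widetilde G_s\|_*^2]\le C(a+\nu).$$

Smoothness and (6) now give

$$\|g_0\|_*^2\le2a+2[L^2\|W_t\|_\Sigma^2]\le C(a+\nu),\qquad \mathbb E\|\nabla f(Z_T)\|_*^2\le C(a+\nu).$$

Since $\tau T/\kappa\le2/c_0$, the first term of (4) gives $L^2\mathbb E\|W_T-Z_T\|_\Sigma^2\le Cc_0(a+\nu)$. By smoothness and Cauchy–Schwarz,

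$$L\,\mathbb E\big(f(W_T)-f(Z_T)\big)\le C\sqrt{c_0}\,(a+\nu).$$

Combine this with (7). For small $c_0$,

$$L\big(f(0)-\mathbb Ef(W_T)\big)\ge a/16-C\nu\ge c\|g_0\|_*^2-C\nu .$$

Choosing $c_1$ small proves (b). ∎

## B Convergence Analysis of Ordinary Momentum

We keep the notation $g_t$, $[\,\cdot\,]$ and $a$. The recursion implies

$$\theta\langle G_t,M_{t+1}\rangle\ge\theta\|M_{t+1}\|^2+\tfrac{1-\theta}2\big(\|M_{t+1}\|^2-\|M_t\|^2\big).$$

Also $\mathbb E_t\langle G_t-g_t,M_{t+1}\rangle\le\theta\sigma^2$. Hence $[\langle g_t,M_{t+1}\rangle]\ge[\|M_{t+1}\|^2]-\theta\sigma^2$. Smoothness and $L\lambda\le1$ then give

$$[\|M_{t+1}\|^2]\le\frac{2\Delta}{\lambda T}+2\theta\sigma^2 .$$

For $t\ge1$, the error $e_t=M_{t+1}-g_t$ satisfies

$$e_t=(1-\theta)(e_{t-1}+g_{t-1}-g_t)+\theta(G_t-g_t),$$

and therefore

$$\mathbb E\|e_t\|_*^2\le(1-\theta)\mathbb E\|e_{t-1}\|_*^2+\frac{L^2\lambda^2}\theta\mathbb E\|M_t\|^2+\theta^2\sigma^2 .$$

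We have $\mathbb E\|e_0\|_*^2\le2L\Delta+\theta^2\sigma^2$ and $L^2\lambda^2=\kappa\theta^2$. Summing gives

$$[\|e_t\|_*^2]\le\frac{2L\Delta}{\theta T}+\kappa[\|M_{t+1}\|^2]+\theta\sigma^2 .$$

Consequently

$$a\le2\kappa[\|M_{t+1}\|^2]+2[\|e_t\|_*^2]\le\frac{12\sqrt\kappa\,L\Delta}{\theta T}+10\kappa\theta\sigma^2 .$$

The choice of $\theta$ proves Theorem 3. ∎

## C A Lock That Noise Keeps Closed

Let $\Omega$ be a multiset of $O(D^2)$ vectors in $\{\pm1\}^D$ whose coordinates are uniform and four-wise independent (Alon, Babai & Itai, 1986). Define Fourier features, as in Rahimi and Recht (2007), by

$$v(\zeta)=|\Omega|^{-1/2}\big(\cos\langle\omega,\zeta\rangle,\ \sin\langle\omega,\zeta\rangle\big)_{\omega\in\Omega},\qquad\zeta\in\mathbb R^D .$$

Then $\|v\|=1$. The second and fourth moments of $\omega$ show that the first and second derivatives of $v$ have operator norms at most $1$ and $\sqrt3$. Since $\|\omega\|^2=D$, for $\xi\sim N(0,I_D/D)$ and any scalar $b$,

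$$\mathbb E\,v(\zeta+b\xi)=e^{-b^2/2}v(\zeta). \tag{8}$$

A lock is a pair $(\zeta,k)\in\mathbb R^D\times\mathbb R^{2|\Omega|}$. Its residual is

$$r(\zeta,k)=\sqrt{1+3\|k-v(\zeta)\|^2}-1 .$$

The gradient and Hessian of $r$ are bounded independently of $D$. Direct calculation gives three further facts:

- $r(0,0)=1$.
- If $r\ge1/4$, then $\|\nabla_kr\|\ge1$.
- If $\|k-v(\zeta)\|\ge0.68$, then $r>1/2$.

**Lemma 1 (Noise Keeps the Lock Closed).** *Let $(\mathcal F_t)$ be a filtration. For $1\le t\le n$, let $s_t$ be an $\mathcal F_{t-1}$-measurable vector in the lock space with $\|s_t\|\le1/(100\sqrt n)$. Let $\xi_t\sim N(0,I_D/D)$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Suppose $R\ge1$, $0<p<1$ and*

$$D\ge CR^4\big(n\log(2R)+\log(1/p)\big).$$

*Then, with probability at least $1-p$, every $(\zeta,k)$ of norm at most $R$ in the span of the vectors $s_t+(\xi_t,0)$ satisfies $\|k-v(\zeta)\|>0.7$.*

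*Proof.* For all $a\in\mathbb R^n$ we have $\|\sum a_ts_t\|\le\|a\|/100$. By the standard singular-value bounds for a Gaussian matrix, with probability at least $1-p/2$,

$$\tfrac12\|a\|\le\Big\|\sum a_t\xi_t\Big\|\le2\|a\|\quad\text{for all }a. \tag{9}$$

On this event, points of norm at most $R$ have coefficients with $\|a\|\le3R$.

For $1\le j\le n$ define

$$(\zeta^j,k^j)=\sum_{t\le j}a_ts_t+\sum_{t<j}a_t(\xi_t,0),$$

$$Y_j(a)=\Big\langle k^j,\ v\Big(\zeta^j+\sum_{t\ge j}a_t\xi_t\Big)-e^{-\|a_{\ge j}\|^2/2}\,v(\zeta^j)\Big\rangle .$$

Fix $a$ with $\|a\|\le3R$. The pair $(\zeta^j,k^j)$ is $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, equation (8) shows that $Y_j(a)$ has mean zero. It is a $3R^2/\sqrt D$-Lipschitz function of a standard Gaussian vector, so

$$\Pr(|Y_j(a)|>0.005)\le2e^{-cD/R^4}.$$

On event (9), $Y_j$ is $CR$-Lipschitz on the ball $\|a\|\le3R$. Take a union bound over $j$ and over a net of size $(CR^2)^n$. With probability at least $1-p$, event (9) holds and $|Y_j(a)|\le0.01$ for all $j$ and all $\|a\|\le3R$.

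Suppose that, on this event, a point with such coefficients has $\|k-v(\zeta)\|\le0.7$. Then $\|k\|\le1.7$ and $\langle k,v(\zeta)\rangle\ge0.3$. Since $\|k\|\le\|a\|/100$, we have $\|a\|\ge30$.

Let $j$ be the largest index with $\|a_{\ge j}\|\ge3$. Then $\|\sum_{t>j}a_ts_t\|\le0.03$. Thus $(\zeta,k)$ is within $0.03$ of $(\zeta^j+\sum_{t\ge j}a_t\xi_t,\ k^j)$, and $\|k^j\|\le1.73$. It follows that

$$\langle k,v(\zeta)\rangle\le1.73\,e^{-9/2}+0.01+0.03+1.73\cdot0.03<0.3,$$

a contradiction. ∎

## D A Long Chain with a Small Gradient

### D.1 Construction

Fix integers $m\ge B\ge5$. The variable $z$ has $B$ segments. Segment $j$ consists of locks $z_{j,1},\dots,z_{j,m}$ followed by a scalar latch $u_j$. We call locks and latches *blocks*, and order them as listed. Let $\Pi$ be the projection onto all keys and latches.

Let $\phi(t)=1/(1+t^2)$, and fix three smooth functions:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/4]$, and equals $0$ on $[1/2,\infty)$.
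- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, equals $1$ on $[3/4,\infty)$, and has $\psi'\ge1$ on $[1/4,1/2]$.
- $\operatorname{ramp}$ is convex, vanishes on $(-\infty,2]$, and has slope $1$ on $[3,\infty)$.

Put $r_{j,i}=r(z_{j,i})$, $r_{j,0}=0$, $q_j=1+u_j/m$ and $q_0=0$. Define

$$p_j=\frac1m\sum_{i=1}^m\Big(1-\chi(r_{j,i-1})\phi(r_{j,i})+\operatorname{ramp}(r_{j,i})\Big)\ge0,$$

$$Q=1+\sum_{j=1}^B\Big\{\chi(q_{j-1})\big(1-\chi(q_j)\big)\big(3-\phi(p_j)-\chi(p_j)\phi(q_j)\big)+(p_j-2)_+^2+(q_j-2)_+^2\Big\}.$$

As a function of $(p,q)\in\mathbb R^{2B}$, $Q$ is at least $1$. Its gradient is $C$-Lipschitz, because each variable occurs in at most two summands. Hence $\|\nabla Q\|^2\le CQ$, and $\sqrt Q$ has a bounded, Lipschitz gradient with universal constants.

Choose a universal $C_\psi\ge1+\sup\|\nabla\sqrt Q\|$ and set

$$\Psi=\sqrt Q+C_\psi\sum_{j=1}^B\psi(q_j),\qquad H(z)=m\,\Psi(p(z),q(z)).$$

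Call a block *untouched* if its norm is at most $0.01$. An untouched lock has $1/2<r<2$, and an untouched latch has $3/4<q<2$.

### D.2 Properties

**Lemma 2 (Chain Properties).**

*(i) $H\ge0$, $H(0)\le CBm$, $\|\nabla H\|\le C\sqrt m$, and $\nabla H$ is $C$-Lipschitz. The gradient in each lock has norm at most a universal constant $C_H$.*

*(ii) If $u_B$ is untouched, then $\|\Pi\nabla H(z)\|\ge c$.*

*(iii) $\langle\nabla H(z),\Pi z\rangle\ge-CBm$ for all $z$.*

*(iv) Suppose $i<m/2$, $r_{j,i}>1/2$, and all blocks after lock $(j,i)$ are untouched. Then $\nabla H(z)$ vanishes on all blocks after $(j,i)$. If also $j=1$, then $H(z)\ge H(0)-Ci$.*

*Proof.* (i) The function $mp_j$ has a $C$-Lipschitz gradient. That gradient has norm at most $C$ in each lock, and at most $C\sqrt m$ in total. Different segments use disjoint variables, so $z\mapsto(p,q)$ is $C/\sqrt m$-Lipschitz.

The gradient of $\Psi$ is $C$-Lipschitz, $\|\nabla_p\Psi\|\le C$, and $|\partial_{q_j}\Psi|\le C$. The chain rule gives the Lipschitz bound on $\nabla H$, the bound in each lock, and $\|\nabla H\|^2\le C(m+B)\le Cm$. Finally, $Q\le4$ at $z=0$.

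(ii) We first show that

$$p_j\ge1/4\quad\Longrightarrow\quad\|\Pi\nabla(mp_j)\|\ge c. \tag{10}$$

If all $r_{j,i}\le1/4$, then $p_j\le1/17$. So there is a first $i$ with $r_{j,i}>1/4$. For this $i$,

$$\frac{\partial(mp_j)}{\partial r_{j,i}}\ge-\phi'(r_{j,i})+\operatorname{ramp}'(r_{j,i})\ge c .$$

Since $\|\nabla_kr\|\ge1$ at this lock, (10) follows.

If some $q_j$ lies in $[1/4,1/2]$, then $\partial H/\partial u_j=\partial_{q_j}\Psi\ge1$, and we are done.

Otherwise every $\chi(q_j)$ is $0$ or $1$, and every $\chi'(q_j)$ is $0$. The set $\mathcal J=\{j:q_{j-1}<1/4,\ q_j>1/2\}$ is nonempty, because $q_0=0$ and $q_B>1/2$. We have

$$\partial_{p_j}Q=\mathbf 1_{j\in\mathcal J}\big(-\phi'(p_j)-\chi'(p_j)\phi(q_j)\big)+2(p_j-2)_+,$$

$$\partial_{q_j}Q=-\mathbf 1_{j\in\mathcal J}\,\chi(p_j)\phi'(q_j)+2(q_j-2)_+ .$$

All terms are nonnegative. For $j\in\mathcal J$, the first derivative is at least $c$ if $p_j\ge1/4$, and the second is at least $c$ if $p_j<1/4$. Therefore

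$$\sum_j\Big(\mathbf 1_{p_j\ge1/4}(\partial_{p_j}Q)^2+(\partial_{q_j}Q)^2\Big)\ge c\Big(|\mathcal J|+\sum_j\big((p_j-2)_+^2+(q_j-2)_+^2\big)\Big)\ge cQ .$$

Divide by $4Q$, and use (10) and $\psi'\ge0$. This proves (ii).

(iii) We always have $0\le\partial H/\partial r_{j,i}\le C$. Also $\langle\nabla_kr,k\rangle\ge0$ when $\|k\|\ge1$. So each key contributes at least $-C$.

The derivative in $u_j$ is bounded by $C$. It is nonnegative for $u_j\ge0$ and zero for $u_j\le-m$. So each latch contributes at least $-Cm$.

(iv) For $i'>i$ we have $\chi(r_{j,i'-1})=\chi'(r_{j,i'})=\operatorname{ramp}'(r_{j,i'})=0$. Thus the gradient in lock $(j,i')$ vanishes.

Next, $p_j\ge1-i/m>1/2$, so $\chi(p_j)=0$. Since $u_j$ is untouched, the derivative in $u_j$ vanishes.

For $j'>j$ we have $\chi(q_{j'-1})=0$, $p_{j'}\le1$ and $3/4<q_{j'}<2$. Hence the whole gradient in segment $j'$ vanishes.

If $j=1$, then at both $z$ and $0$,

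$$\Psi=\sqrt{4-\phi(p_1)+(p_1-2)_+^2}+C_\psi B .$$

This is nondecreasing and $C$-Lipschitz in $p_1\ge0$. Since $p_1(z)\ge1-i/m$ and $p_1(0)\le1$, the last claim follows. ∎

## E Proof of the Lower Bound

We first build an instance with constant smoothness and accuracy. Its parameters are $B=\lfloor\sqrt\kappa/3\rfloor$, an integer $m\ge B$, and a noise level $\varsigma\ge100C_H/B$. We rescale it in Section E.5. Put

$$n=\Big\lfloor\Big(\frac{B\varsigma}{100C_H}\Big)^2\Big\rfloor,\qquad N=B\big(\lceil m/2\rceil-1\big),\qquad T=Nn,$$

$$R=C_RB^2m^{3/2},\qquad\delta=c_\delta\min\{\varsigma^2,1/T\}.$$

Here $C_R$ is a large universal constant and $c_\delta$ is a small one. Choose $D$ as in Lemma 1, with radius $4R$ and failure probability $1/(20N)$.

### E.1 The Activations and the Loss

For $h$ in the range of $\Pi$, define

$$\pi(h)=\frac h{\sqrt{1+\|h\|^2/m}},\qquad\Phi(z,h)=H\big(z+\pi(h)\big)-(1-1/B)H(z).$$

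We have $\|\pi\|\le\sqrt m$. The first and second derivatives of $\pi$ are bounded by $1$ and $C/\sqrt m$, and its derivative at $0$ is the identity. Lemma 2(i) therefore shows that $\nabla\Phi$ is $C$-Lipschitz and

$$\|\nabla\Phi\|\le C\sqrt m,\qquad\Phi\ge H(z)/B-Cm\ge-Cm,\qquad\Phi(0,0)\le Cm .$$

Let $d_0$ be the dimension of $(z,h)$. Write $y=(z,h,y')\in\mathbb R^d$, where $y'$ consists of padding coordinates. Define

$$Ay=(z-h,\ h/B,\ y'),\qquad F(y)=\Phi(z-h,\ h/B).$$

Then $\|A\|^2\le3$ and $\|A^{-1}\|^2\le3B^2$. The constant activation matrix $X=A^\top/\sqrt3$ thus satisfies Assumption 1. Its dual norm is

$$\|(g,g',g'')\|_*^2=3\big(\|g\|^2+B^2\|\Pi g+g'\|^2+\|g''\|^2\big). \tag{11}$$

The function $F$ is $C$-smooth in the sense of Assumption 2. The chain rule gives

$$F(z,0,y')=H(z)/B,\qquad\nabla F(z,0,y')=\big(\nabla H(z)/B,\ 0,\ 0\big). \tag{12}$$

To handle arbitrarily large queries, fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Set

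$$f_0(y)=\vartheta(\|y\|/R)\,F(y)+\frac{(\|y\|-R)_+^2}{2B^2}.$$

On $\|y\|\le3R$ we have $|F|\le C\sqrt m\,R$. Derivatives of the cutoff therefore add Hessian terms of norm at most $C\sqrt m/R\le B^{-2}$. The last term also has a $B^{-2}$-Lipschitz gradient. Since $\|A^{-1}\|^2\le3B^2$, the function $f_0$ is $C$-smooth in the sense of Assumption 2. Its gap is at most $Cm$.

Its gradient has the form

$$\nabla f_0(y)=\vartheta(\|y\|/R)\nabla F(y)+\mu(y)\,y$$

for a scalar $\mu(y)$.

**Lemma 3 (No Early Stationary Points).** *If $\|y\|\ge2R$, or if $\|h\|\le\delta$ and $u_B$ is untouched, then $\|\nabla f_0(y)\|_*\ge c$.*

*Proof.* If $\|y\|\ge2R$, then $\|\nabla f_0\|\ge R/B^2-C\sqrt m\ge1$.

Otherwise the cutoff equals $1$ and $\mu=(\|y\|-R)_+/(B^2\|y\|)$, which lies in $[0,B^{-2}]$. If $\mu\|y\|\ge\sup\|\nabla F\|+1$, we are done. If not, then $\mu\le C\sqrt m/R$, because $\mu>0$ requires $\|y\|>R$. By (11), (12) and smoothness,

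$$\|\nabla f_0(y)\|_*\ge\|\Pi\nabla H(z)+B\mu\Pi z\|-C\delta .$$

Parts (ii) and (iii) of Lemma 2 give

$$\|\Pi\nabla H(z)+B\mu\Pi z\|^2\ge c-C\mu B^2m\ge c-C/C_R .$$

Take $C_R$ large and $c_\delta$ small. ∎

### E.2 The Stochastic Gradient

Each example draws independent variables $\xi\sim N(0,I_D/D)$ and $\beta\sim\operatorname{Bernoulli}(\delta)$. Let $\bar g=(\nabla H(z)/B,0,0)$. Let $\tilde\xi$ be $\xi$ placed in the dial of the last lock on which $\nabla H(z)\ne0$, or zero if there is no such lock. Define

$$\hat g=\begin{cases}0,&\|y\|>3R,\\ \nabla F(y),&\|y\|\le3R,\ \|h\|>\delta,\\ \bar g+\dfrac\beta\delta\big(\nabla F(y)-\bar g\big)+\varsigma\tilde\xi,&\|y\|\le3R,\ \|h\|\le\delta.\end{cases}$$

The returned gradient is $\vartheta(\|y\|/R)\hat g+\mu(y)y$, which is unbiased. In the third case, $\|\nabla F(y)-\bar g\|_*\le C\delta$ and $\Pi\tilde\xi=0$. By (11), the variance in $\|\cdot\|_*$ is at most $C\delta+3\varsigma^2\le C\varsigma^2$.

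Finally, draw a Haar orthogonal matrix $O$. Identify the single row $W$ with a column $w$, and use the loss $f_0(Ow)$ and the activations $O^\top A^\top/\sqrt3$. The returned gradient is multiplied by $O^\top$, and all the bounds above are preserved. The activation matrix is invertible, so the loss is a $C$-smooth function of $WX$, and the output errors $U=GX^{-\top}$ realize the stated gradients.

### E.3 Queries Stay Near the Observed Span

Write $y_t=Ow_t$, and let $P$ be the projection onto the coordinates $(z,h)$.

**Lemma 4 (Random Rotation).** *Suppose $d\ge2T+CTd_0R^2/\delta^2$. With probability at least $0.95$, for every $t<T$ with $\|y_t\|\le3R$, the vector $Py_t$ is within $\delta$ of $\operatorname{span}\{\hat g_s:s<t\}$.*

*Proof.* Fix the optimizer's seed and all $\xi_t,\beta_t$. Let

$$\mathcal V_t=\operatorname{span}\{w_s,\ O^\top\hat g_s:s<t\}.$$

Reveal $Ow_s$ and then $O^\top\hat g_s$ at each step $s$. These values determine everything the optimizer observes, including the loss. Each revelation applies $O$ or $O^\top$ to a vector determined by earlier revelations. By induction and Haar invariance, $O$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $\mathcal V_t$.

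Normalize the component of $w_t$ orthogonal to $\mathcal V_t$, and let $\nu_t$ be its image under $O$. Set $\nu_t=0$ if that component vanishes. A nonzero $\nu_t$ is conditionally uniform on a sphere in a subspace of dimension at least $d-2T$. Hence $\mathbb E\|P\nu_t\|^2\le d_0/(d-2T)$. By Markov's inequality, with probability at least $0.95$,

$$\sum_{t<T}\|P\nu_t\|^2\le\Big(\frac\delta{6R}\Big)^2 .$$

The nonzero $\nu_s$ are orthonormal. By induction, $y_t=g+\sum_{s\le t}b_s\nu_s$ with $g\in\operatorname{span}\{\hat g_s:s<t\}$, and $Pg=g$. Thus

$$3R\ge\|(I-P)y_t\|\ge\|b\|/2,\qquad \|Py_t-g\|\le\|b\|\,\frac\delta{6R}\le\delta .\qquad∎$$

### E.4 One Lock per Phase

List the locks $(j,i)$ with $i<m/2$ in order as $\Lambda_1,\dots,\Lambda_N$. Phase $l$ consists of the steps $(l-1)n\le t<ln$.

For each phase $l$, apply Lemma 1 to that phase's vectors $\xi_t$ and to

$$s_t=\frac{\nabla_{\Lambda_l}H(z_t)}{B\varsigma}.$$

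The filtration is generated by $O$, the seed, all the $\beta$'s and the successive $\xi$'s. The vector $s_t$ is determined before $\xi_t$ is drawn. Our choice of $n$ gives $\|s_t\|\le1/(100\sqrt n)$.

With probability at least $0.85$, all $N$ conclusions of Lemma 1 hold, the conclusion of Lemma 4 holds, and $\beta_t=0$ for every $t<T$. Work on this event.

We claim that, in phase $l$, each $\hat g_t$ has the following two properties:

1. It vanishes on $h$ and on all blocks after $\Lambda_l$.
2. Its $\Lambda_l$-block is either zero or $\varsigma\big(s_t+(\xi_t,0)\big)$.

We use induction on $t$. If $\|y_t\|>3R$, then $\hat g_t=0$.

Otherwise, Lemma 4 and the induction hypothesis give $\|h_t\|\le\delta$ and show that all blocks after $\Lambda_l$ are untouched. Responses from earlier phases vanish on $\Lambda_l$. So the query's $\Lambda_l$-block is within $\delta\le0.01$ of a point covered by Lemma 1. That block has $\|k-v(\zeta)\|\ge0.68$, and hence residual greater than $1/2$.

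By Lemma 2(iv), $\nabla H(z_t)$ vanishes after $\Lambda_l$. If it is nonzero on $\Lambda_l$, the noise is placed in that lock. If it is zero there, the noise is placed earlier or is absent. Since $\beta_t=0$, both properties follow.

In particular, every query with $t<T$ and $\|y_t\|\le3R$ has $\|h_t\|\le\delta$ and leaves $u_B$ untouched. Lemma 3 gives

$$\|\nabla f_0(y_t)\|_*\ge c\qquad\text{for all }t<T. \tag{13}$$

Now let $t<nB/4$. Its phase satisfies $l\le B/4+1<m/2$, so $\Lambda_l=(1,l)$. If $\|y_t\|\le2R$, then Lemma 2(iv) and (12) give

$$f_0(y_t)\ge f_0(0)-Cl/B-C\sqrt m\,\delta .$$

If $\|y_t\|\ge2R$, then $f_0(y_t)\ge R^2/(2B^2)-Cm\ge f_0(0)$. In both cases,

$$f_0(y_t)\ge f_0(0)-\frac CB\Big(1+\frac tn\Big). \tag{14}$$

Averaging over $O$ gives a fixed rotation for which (13) and (14) hold with probability at least $3/4$. Lemma 3 also gives $\|\nabla f_0(0)\|_*\ge c$.

### E.5 Rescaling

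Let $L_1$ be the universal smoothness constant above, and let $c_2$ be the constant in Lemma 3. Put $\gamma=2\epsilon/c_2$ and define

$$f(w)=\frac{\gamma^2L_1}{L}\,f_0\Big(\frac{L}{\gamma L_1}\,Ow\Big).$$

Rescale the queries accordingly and multiply the stochastic gradients by $\gamma$. The new problem has smoothness $L$, gap at most $Cm\epsilon^2/L$, and noise variance at most $C\varsigma^2\epsilon^2$.

Choose $m=\lfloor cL\Delta/\epsilon^2\rfloor$ and $\varsigma=c\sigma/\epsilon$, so that Assumptions 2 and 3 hold. The hypotheses of Theorem 2 ensure $m\ge B\ge5$ and $\varsigma\ge100C_H/B$. Then

$$n\asymp\frac{\kappa\sigma^2}{\epsilon^2},\qquad N\asymp\frac{\sqrt\kappa\,L\Delta}{\epsilon^2},\qquad T\asymp\frac{\kappa^{3/2}L\Delta\sigma^2}{\epsilon^4}.$$

The dimensions $D$, $d_0$ and $d$ are polynomial in $\kappa$, $\sigma/\epsilon$ and $L\Delta/\epsilon^2$. Inequality (13) becomes Theorem 2(a), and (14) becomes Theorem 2(b). ∎
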